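# Exact Quantum Training of Sparse Support Vector Machines in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the quantum complexity of training a Sparse Support Vector Machine on subgaussian classification problems. With $p$ features, $m=O(p)$ samples, regularization constant $\lambda$ and additive error $\varepsilon$, the complexity is
$$\tilde\Theta\big(\sqrt p+\sqrt\lambda\,\min\{m,1/\varepsilon\}\big),$$
provided $\lambda,\varepsilon\le1/4$ and one of them exceeds $\mathrm{polylog}(p)/m$. For well-conditioned Gaussian classes the upper bound needs no such restriction. The bound of Saeedi and Arodz, and those obtainable from later game solvers, multiply the dimension term by a power of $1/\varepsilon$. Here the two costs are added, and $\varepsilon=0$ is allowed. An exact minimizer takes time $\tilde O(\sqrt p+m\sqrt\lambda)$, which is $\tilde O(\sqrt p)$ in the hard-margin regime. We also show that tail conditions along the separating direction alone cannot give such a bound.

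## 1 Introduction

Quantum algorithms can train some linear classifiers while querying only a small part of the training set [2, 3]. The Sparse SVM [4], which combines the hinge loss with an $L_1$ penalty, is a natural candidate for such a speedup. It is used when features are plentiful and only a few of them matter, so much of the work in training it consists of searching for those features.

Saeedi and Arodz [1] analyzed Sparse SVM training with the quantum linear programming (LP) solver of van Apeldoorn and Gilyén [5]. Their main theorem concerns classes that are well separated along a direction with $O(\log p)$ non-zero coordinates. For $m=O(p)$ samples, it states a training time of $\tilde O(\sqrt{m+2p}\;\mathrm{poly}(1/\varepsilon))$, where the polynomial is cubic.

Solvers for the underlying matrix games have improved since then. The running time is now $\tilde O(\sqrt{m+p}\,\varepsilon^{-5/2}+\varepsilon^{-3})$ [6], and $\tilde O((m+p)\varepsilon^{-4/3})$ queries also suffice [7]. For $m=\Theta(p)$, none of these bounds is sublinear once $\varepsilon\le p^{-1/5}$. They also do not yield the minimizer itself, whose support is the set of features that the SVM selects.

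### 1.1 Our Contribution

We show that the search for features never has to be run at high precision. Our main result, Theorem 11, gives training time
$$\tilde O\big(\sqrt p+\sqrt\lambda\,\min\{m,1/\varepsilon\}\big)$$
when the feature vector is subgaussian. This includes the well-conditioned case of the multivariate normal classes that motivate the model in [1]. For such classes and $m=\Theta(p)$, the bounds are as follows.

| Regularization | Error $\varepsilon$ reached in time $\tilde O(\sqrt p)$ | Time for an exact minimizer |
|---|---|---|
| $\lambda=\Theta(1)$ | $p^{-1/2}$ | $\tilde O(p)$ |
| $\lambda=\tilde\Theta(m^{-1/2})$ | $p^{-3/4}$ | $\tilde O(p^{3/4})$ |
| $\lambda=\tilde O(1/m)$ | $0$ | $\tilde O(\sqrt p)$ |

The algorithm uses polylogarithmically many qubits and, unlike that of [1], no writable quantum-accessible memory. Theorem 8 gives a matching lower bound for subgaussian problems. We do not optimize the polylogarithmic factors.

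Subgaussianity of the whole feature vector is an added hypothesis, since the definition in [1] constrains only one projection. Some addition is unavoidable: Theorem 9 shows that the hypotheses of [1] alone admit instances that need $\Omega(\sqrt p/\varepsilon)$ queries. Under those hypotheses and with bounded features, our method still attains the bound stated in [1] (Theorem 3(b)).

The algorithm rests on a property of the data: however the samples are reweighted, only a few features are nearly tied for the largest correlation with the labels, provided that correlation is large. A coarse quantum search can then list every feature that might violate a dual constraint, however small the violation. An argument due to Clarkson [8] bounds the number of searches, and precise computation is confined to the listed features.

## 2 Background on Sparse Linear Classifiers

A training set consists of pairs $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i\in[m]$. For $\lambda\in(0,1]$, the Sparse SVM minimizes
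$$L(\beta)=\frac1m\sum_{i=1}^m[1-y_i\beta^Tx_i]_++\lambda\|\beta\|_1 .$$
We write $L^*$ for the minimum and call $\beta$ *$\varepsilon$-optimal* if $L(\beta)\le L^*+\varepsilon$. The case $\varepsilon=0$ is included, with $1/0=\infty$.

In this section and the next, features lie in $[-1,1]$, and both the features and $\lambda$ are multiples of $2^{-b}$. Put $n=2p$. Let $A\in[-1,1]^{m\times n}$ have the columns $(y_ix_i^j)_i$ and their negatives, and write $A_j$ for its $j$-th column. Splitting weights into positive and negative parts gives the equivalent problem
$$\min_{\beta\in\mathbb R^n_+}L(\beta),\qquad L(\beta)=\frac1m\sum_i[1-(A\beta)_i]_++\lambda\|\beta\|_1 .$$

For every $\alpha\in[0,1/m]^m$ we have the weak duality inequality
$$L(\beta)\ge\sum_i\alpha_i-\alpha^TA\beta+\lambda\|\beta\|_1. \tag{1}$$
Taking $\alpha_i=\lambda/m$ gives $L^*\ge\lambda$, and $L(0)=1$ gives $L^*\le1$.

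We assume that an integer $R$ with $L^*\le\lambda R$ is known. The choice $R=\lceil1/\lambda\rceil$ is always valid. So is any integer upper bound on the $L_1$ norm of a classifier with zero hinge loss.

## 3 Training Sparse SVM using Quantum Feature Search

### 3.1 Objective Levels and Matrix Games

To decide whether $L^*\le z$, we use the soft-margin game familiar from LP boosting [9]. Let $\Delta_J$ denote the probability vectors on an index set $J$. For $z\in(0,1]$, put
$$\gamma=\lambda/z,\qquad k=zm,\qquad Q_z=\{q\in\Delta_{[m]}:q_i\le1/k\text{ for all }i\}.$$
The number $k$ need not be an integer. We also define
$$M(q)=\max_jq^TA_j,\qquad H_w(\rho)=\rho-\frac1k\sum_i[\rho-(Aw)_i]_+ .$$

**Lemma 1.** *Let $0<z<1$.*

*(a) For $w\in\Delta_{[n]}$ and $\rho>0$, we have $L(w/\rho)=z+\frac z\rho\big(\gamma-H_w(\rho)\big)$.*

*(b) If $L^*\le z$, then $\max_{w\in\Delta_{[n]}}\min_{q\in Q_z}q^TAw\ge\gamma$.*

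*Proof.* For (a),
$$L(w/\rho)=\frac1{m\rho}\sum_i[\rho-(Aw)_i]_++\frac\lambda\rho=\frac z\rho\big(\rho-H_w(\rho)+\gamma\big).$$
For (b), let $\beta$ be a minimizer. It is non-zero because $L(0)=1>z$. For $q\in Q_z$, inequality (1) with $\alpha=zq$ gives $z\ge z-zq^TA\beta+\lambda\|\beta\|_1$. Thus $w=\beta/\|\beta\|_1$ satisfies $q^TAw\ge\gamma$. ∎

### 3.2 Data Access Model

As in [1], the values $x_i^j$ and $y_i$ can be queried in superposition. Time counts queries, elementary gates and classical operations. We use four standard tools. For the three quantum tools, the stated costs omit polylogarithmic factors, including those in the inverse failure probability or total variation error.

**Search** [10]. If $c\ge1$ of $m$ items are marked, a uniformly random marked item can be drawn with $\sqrt{m/c}$ evaluations of the predicate. If at most $N$ of $n$ items are marked, all of them can be listed with $N\sqrt n$ evaluations.

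**Counting** [10]. With $E$ evaluations, the number $c$ of marked items among $m$ can be estimated to within $2\pi\sqrt{cm}/E+\pi^2m/E^2$. For $0<d\le k+1$, take $E=\lceil40\sqrt{m(k+1)}/d\rceil$. The estimate is then within $d$ of $c$ if $c\le4(k+1)$, and it exceeds $k+1$ otherwise. We call this *counting with tolerance $d$*.

**Gibbs sampling** [5]. Given a circuit for $f:[n]\to\mathbb Q$, an index can be drawn with probability proportional to $e^{f(j)}$ using $\sqrt n$ evaluations. One finds $\max f$ [11] and then amplifies rejection sampling with acceptance probability $e^{f(j)-\max f}$.

**Ellipsoid method** [12, Theorem 6.4.1]. Suppose a polyhedron is defined by inequalities of bounded bit length and has a separation oracle. A deterministic algorithm finds a point in it or declares it empty, in oracle time polynomial in the dimension and the bit-length bound. The polyhedron need not be full-dimensional.

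### 3.3 Training Time in Terms of Near Ties

**Definition 2.** *Given $\lambda$ and $R$, a training set is $(\eta,N)$-uncrowded if, for every $q\in Q_\lambda$, at most $N$ columns $j$ satisfy*
$$q^TA_j\ge\max\{M(q),1/R\}-\eta .$$

The width $\eta$ is unrelated to the target error. In Section 5, both $N$ and $1/\eta$ will be polylogarithmic.

**Theorem 3.** *Suppose $L^*\le\lambda R$, and let $0\le\varepsilon<1$. With probability at least $1-\delta$, a quantum algorithm returns an $\varepsilon$-optimal classifier within the following time.*

*(a) If the training set is $(\eta,N)$-uncrowded, for known $N$ and $0<\eta\le1/R$, the time is*
$$\mathrm{poly}\Big(N,\frac1\eta,b,\log\frac{mp}\delta\Big)\cdot(\sqrt p+S),\qquad S=\min\{\sqrt m,\lambda^{-1/2}\}+\sqrt\lambda\min\{m,1/\varepsilon\}.$$

*(b) For any training set and any $\varepsilon>0$, the time is*
$$\mathrm{poly}\Big(R,1+\frac\lambda\varepsilon,b,\log\frac{mp}\delta\Big)\cdot\big(\sqrt p+\min\{\sqrt m,\lambda^{-1/2}\}\big).$$

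*In both cases, the polynomial factor alone bounds the classical and quantum workspace and the number of non-zero output weights.*

We first set up part (a). If $\varepsilon\le1/m$, replace it by $0$, which does not change $S$. Round $\eta$, and any non-zero $\varepsilon$, down to a power of two. Set
$$\zeta=\eta/7,\qquad\kappa=\min\Big\{\zeta,\frac{\varepsilon}{12\lambda R^2}\Big\}.$$
The letter $P$ denotes a polynomial as in (a), which may change from line to line. Note that $R\le1/\eta\le P$.

The algorithm makes at most $P$ randomized subroutine calls. We make each failure probability small enough for a union bound, and describe the run in which no call fails. A run that exceeds its time bound is aborted. All stored data have size at most $P$, so they can be built directly into the circuits.

In Lemmas 4–7, $z<1$ is a rational level in $[\lambda,\lambda R]$ with at most $P$ bits. Hence $\gamma\ge1/R$ and $Q_z\subseteq Q_\lambda$.

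For $w\in\Delta_{[n]}$, order the rows by their margins $u_i=(Aw)_i$, breaking ties by index. Let $q^w\in Q_z$ put weight $1/k$ on each of the first $\lfloor k\rfloor$ rows and the remaining weight on the next row. This vector minimizes $q^TAw$ over $Q_z$. The first lemma accesses it through quantile selection by counting, in the spirit of [13].

**Lemma 4.** *Let $|J|\le P$, and let $w\in\Delta_J$ have at most $P$ bits. Each of the following takes time $PS$:*

1. *computing $g\in\mathbb Q^J$ with $|g_j-(q^w)^TA_j|\le\kappa$ for all $j\in J$, where the bit length of $g_j$ is bounded independently of $w$;*
2. *computing $\rho$ with $H_w(\rho)\ge(q^w)^TAw-\kappa$;*
3. *drawing a row from a distribution within $L_1$ distance $\kappa/2$ of $q^w$.*

*Proof.* The margins lie on a known equally spaced grid in $[-1,1]$ with at most $2^P$ points. For a grid point $\rho$ and $\iota\in\{0,\dots,m\}$, define
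$$I(\rho,\iota)=\{i:u_i<\rho\}\cup\{i\le\iota:u_i=\rho\}.$$
In the lexicographic order of $(\rho,\iota)$, these sets increase from $\emptyset$ to $[m]$, gaining at most one row at a time. Membership can be tested in time $P$.

Bisect over this order, counting with tolerance $d$ and comparing each estimate with $k$. This ends with two consecutive sets, the first with estimated size at most $k$ and the second with estimated size above $k$. Let $I$ be the first set and $\rho$ its grid point. Since $u_i\le\rho$ on $I$ and $u_i\ge\rho$ off $I$,
$$H_w(\rho)=\rho\Big(1-\frac{|I|}k\Big)+\frac1k\sum_{i\in I}u_i. \tag{2}$$

To estimate $\sum_{i\in I}A_{ij}$, we count $I$ itself and, for each binary digit of $A_{ij}+1$, the rows of $I$ in which that digit is one. The place values sum to less than $4$, so the total error is at most $5d$. The choice of $d$ splits into two cases.

*Case $\kappa k<8$.* Take $d=1/3$ and round every estimate to an integer. All comparisons with $k$ are then correct, and all counts up to $4(k+1)$ are exact. So $|I|=\lfloor k\rfloor$, and the second set identifies the next row, whose margin is $\rho$. We obtain $(q^w)^TA_j$ exactly, and (2) equals $(q^w)^TAw$. To sample from $q^w$, return a uniform element of $I$ with probability $\lfloor k\rfloor/k$, and the next row otherwise.

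*Case $\kappa k\ge8$.* Take $d=\kappa k/8\ge1$. Then $\big||I|-k\big|\le d+1\le\kappa k/4$. One of the vectors $\mathbf 1_I/k$ and $q^w$ dominates the other entrywise, so their $L_1$ distance is at most $\kappa/4$. Dividing the estimated column sums by $k$ gives error at most $5\kappa/8+\kappa/4$. Rounding to multiples of $\kappa/8$ then proves item 1. Equation (2) proves item 2, with error at most $\kappa/2$. The uniform distribution on $I$ is within $\kappa/4$ of $\mathbf 1_I/k$, which proves item 3.

It remains to bound the time. The first case costs $P\sqrt{m(k+1)}$, and the second costs $P/(\kappa\sqrt z)$. Under the respective conditions on $\kappa k$, each is at most
$$P\min\Big\{\frac1{\kappa\sqrt z},\ m\sqrt z+\sqrt m\Big\}\le P\min\Big\{\frac1{\sqrt\lambda}+\frac{\sqrt\lambda}\varepsilon,\ m\sqrt\lambda+\sqrt m\Big\}.$$
Considering $\lambda m\ge1$ and $\lambda m<1$ separately shows that the last minimum is at most $2S$. ∎

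The next lemma solves the game on a small set of columns, at a cost with no $\sqrt p$ term.

**Lemma 5.** *Let $J$ be non-empty with $|J|\le P$. In time $PS$ we obtain one of the following:*

- *a vector $\beta$ supported on $J$ with $L(\beta)\le z+\varepsilon/2$;*
- *a description of some $q\in Q_z$ with $q^TA_j<\gamma$ for all $j\in J$.*

*In the second case, rows can be drawn from a distribution within $L_1$ distance $\kappa/2$ of $q$, in time $PS$ each.*

*Proof.* Run the ellipsoid method in $\mathbb R^J$. Answer a query outside $\Delta_J$ with a violated simplex constraint. For a query $w\in\Delta_J$, compute $g$ by Lemma 4. If $g^Tw\ge\gamma-\kappa$, accept $w$ and stop. Otherwise return the inequality $g^Tw'\ge\gamma-\kappa$ in the variable $w'$. If the method outputs a point, treat that point as one more query.

Suppose some $w$ is accepted. Lemma 4 gives $\rho$ with
$$\rho\ge H_w(\rho)\ge\gamma-3\kappa\ge\frac1{2R}.$$
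By Lemma 1(a), $L(w/\rho)\le z+6Rz\kappa\le z+\varepsilon/2$.

Suppose no point is accepted. At every stage, the answers so far are valid separation answers for the polytope that the returned inequalities cut out of $\Delta_J$. Their bit length has a bound known in advance. The method therefore stops within $P$ steps. It must declare the final polytope empty, because any point it output would have been cut off.

Let $w_t$ be the rejected queries in $\Delta_J$, with vectors $g_t$. Emptiness means $\max_{w\in\Delta_J}\min_tg_t^Tw<\gamma-\kappa$. By the minimax theorem, some probability vector $\theta$ satisfies $\sum_t\theta_tg_{t,j}<\gamma-\kappa$ for all $j\in J$. We find it by solving an explicit LP of size $P$.

The mixture $q=\sum_t\theta_tq^{w_t}$ lies in $Q_z$ and satisfies $q^TA_j<\gamma$ on $J$. To sample from it, draw $t$ from $\theta$ and apply Lemma 4. ∎

Columns outside $J$ may correlate with $q$ far above $\gamma$, and Definition 2 does not bound their number. We remove large violations by averaging several such vectors, chosen by multiplicative weights with sampling [14, 15]. Averaging preserves the strict inequalities on a fixed working set $W$.

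**Lemma 6.** *Let $|W|\le P$. In time $P(\sqrt p+S)$ we obtain either $\beta$ with $L(\beta)\le z+\varepsilon/2$, or a function $\bar h:[n]\to[-1,1]$ computable in time $P$. In the second case, some $\bar q\in Q_z$ satisfies*
$$\bar q^TA_j<\gamma\ \ (j\in W),\qquad M(\bar q)\le\gamma+5\zeta,\qquad|\bar h(j)-\bar q^TA_j|\le\zeta\ \ (j\in[n]).$$

*Proof.* Let $T=\lceil\zeta^{-2}\ln n\rceil$. Let $K=\Theta(\zeta^{-2}\log(mn/\delta'))$, where $\delta'$ is the failure probability allowed per call. For $t=1,\dots,T$, perform three steps.

1. Draw $K$ columns from the distribution $\pi_t(j)\propto\exp\big(\zeta\sum_{r<t}h_r(j)\big)$. Let $\hat\pi_t$ be their empirical distribution.
2. Apply Lemma 5 to $J=W\cup\operatorname{supp}\hat\pi_t$. If it gives a classifier, return it. Otherwise call its output $q_t$.
3. Draw $K$ rows with the sampler for $q_t$ and store their indices. Define $h_t(j)$ as the average of $A_{ij}$ over these rows.

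Hoeffding's inequality and a union bound give $\|A(\pi_t-\hat\pi_t)\|_\infty\le\zeta$. The row sampler has bias at most $\kappa/2\le\zeta/2$, so they also give $|h_t(j)-q_t^TA_j|\le\zeta$ for all $j$. The first bound holds for every row, so it applies even though $q_t$ depends on $\hat\pi_t$. Therefore
$$\sum_j\pi_t(j)h_t(j)\le q_t^TA\hat\pi_t+2\zeta<\gamma+2\zeta .$$

Let $Z_t$ be the normalizing constant of $\pi_t$, so that $Z_1=n$. From $e^v\le1+v+v^2$ for $|v|\le1$, we get $Z_{t+1}\le Z_te^{\zeta(\gamma+3\zeta)}$. Let $\bar h$ and $\bar q$ be the averages of the $h_t$ and the $q_t$. For each $j$,
$$\zeta T\bar h(j)\le\ln Z_{T+1}\le\ln n+\zeta T(\gamma+3\zeta).$$
Thus $\bar h(j)\le\gamma+4\zeta$, and all three claims follow.

Each $h_t(j)$ takes $K$ queries to evaluate. Step 1 therefore costs $P\sqrt p$ by Gibbs sampling, while steps 2 and 3 cost $PS$. ∎

**Lemma 7.** *Suppose the training set is $(\eta,N)$-uncrowded. In time $P(\sqrt p+S)$ we can either find $\beta$ with $L(\beta)\le z+\varepsilon/2$ or correctly report that $L^*>z$.*

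*Proof.* Start with $W=\emptyset$ and perform $N+1$ rounds. In each round, apply Lemma 6 and stop if it returns a classifier. Otherwise, use quantum search to list
$$V=\{j:\bar h(j)\ge\gamma-\zeta\},$$
and add $V$ to $W$. If no round returns a classifier, report $L^*>z$.

Every $j\in V$ satisfies
$$\bar q^TA_j\ge\gamma-2\zeta\ge\max\{M(\bar q),1/R\}-7\zeta .$$
Hence $|V|\le N$ and $|W|\le N(N+1)$, which proves the time bound. Moreover, $V$ contains every column with $\bar q^TA_j\ge\gamma$.

For correctness, suppose $L^*\le z$. Let $(q^*,w^*)$ be a saddle point of the game in Lemma 1(b). Its value is $M(q^*)\ge\gamma\ge1/R$, and every column in the support of $w^*$ attains $M(q^*)$. By Definition 2,
$$|\operatorname{supp}w^*|\le N. \tag{3}$$

In a round that returns no classifier, $\bar q^TAw^*\ge\gamma$. So some $j\in\operatorname{supp}w^*$ has $\bar q^TA_j\ge\gamma$. This column belongs to $V$, and by Lemma 6 it was not in $W$. Each such round thus adds a new element of $\operatorname{supp}w^*$ to $W$. By (3), there cannot be $N+1$ of them. ∎

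*Proof of Theorem 3.* (a) Extend the test of Lemma 7 to $z=1$ by returning $\beta=0$. We have $L^*\in[\lambda,z_1]$ with $z_1=\min\{1,\lambda R\}$, and the test at $z_1$ returns a classifier. Bisect this interval. The lower endpoint always stays at most $L^*$. We always hold a classifier whose objective is at most the upper endpoint plus $\varepsilon/2$. If $\varepsilon>0$, stop when the interval has length at most $\varepsilon/2$. This takes $O(\log 2m)$ tests.

If $\varepsilon=0$, the interval always contains $L^*$. We claim that $L^*$ is rational with denominator at most
$$\Gamma=m2^b(N2^b)^N.$$
This is clear if $L^*=1$. Otherwise take $z=L^*$ and $w^*$ as in (3). Let $\rho$ be the $(\lfloor k\rfloor+1)$-th smallest margin of $w^*$. By (2), $\rho\ge H_{w^*}(\rho)=(q^{w^*})^TAw^*\ge\gamma$. Lemma 1(a) now shows that $w^*/\rho$ is a minimizer with at most $N$ non-zero entries.

On this support, the minimum of $L$ is attained at a point determined by independent equations of the form $(A\beta)_i=1$ or $\beta_j=0$. By Cramer's rule, its coordinates have a common denominator of at most $(N2^b)^N$. Substituting into $L$ proves the claim.

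After $O(\log\Gamma)\le P$ tests, the interval is shorter than $\Gamma^{-2}$. It then contains only one fraction with denominator at most $\Gamma$, so continued fractions recover $L^*$. A final test at $z=L^*$ returns an exact minimizer.

(b) Replace $\varepsilon$ by $\min\{\varepsilon,\lambda\}$ and increase $R$ by one. Set $\eta=\varepsilon/(12\lambda R^2)$. Lemmas 4–6 do not use Definition 2. Test each level $z<1$ by a single application of Lemma 6 with $W=\emptyset$.

If no classifier is returned, the vector $\alpha=z\gamma\bar q/(\gamma+5\zeta)$ lies in $[0,1/m]^m$ and has $\alpha^TA_j\le\lambda$ for all $j$. By (1),
$$L^*\ge\frac z{1+5\zeta R}\ge z-\eta\lambda R^2\ge z-\varepsilon/4 .$$
This cannot happen at $z=\lambda R$, because now $L^*\le\lambda(R-1)$. So the test at $z_1$ returns a classifier, and bisection to length $\varepsilon/4$ gives an $\varepsilon$-optimal one.

For the time, $1/\eta$ is polynomial in $R$ and $\lambda/\varepsilon$. Considering $\lambda m\ge1$ and $\lambda m<1$ separately gives $S\le(1+\lambda/\varepsilon)\min\{\sqrt m,\lambda^{-1/2}\}$. ∎

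## 4 Lower Bounds for the Complexity of Quantum Sparse SVM

From now on, the samples are drawn independently from a distribution $D$, with $m=O(p)$ and $p$ sufficiently large. Success probabilities include the draw of the training set.

The hypotheses of [1, Theorem 3] ask for a unit vector $\beta^\star$ with $p'=1+8\log p$ non-zero entries. Within each class, the density of $v=y\beta^{\star T}x$ on $(-\infty,1]$ must be dominated by a unit-variance normal density with mean $\mu>c\sqrt{p'}$, where $c>1$ and $\mu<p$. The lower tail must also be truncated. These conditions hold whenever $v>1$ almost surely, as will be the case for all distributions in this section.

We use a theorem of Nayak and Wu [13]. For $c_-<c_+$ with $c_-+c_+\le m$, distinguishing $m$-bit strings of weight $c_-$ from those of weight $c_+$ takes $\Omega\big(\sqrt{c_-(m-c_-)}/(c_+-c_-)\big)$ quantum queries.

**Theorem 8.** *Let $\lambda\le1/4$ and $0\le\varepsilon\le1/4$. Consider the distributions with uniform $y$ and $x=s\,a\,y\,e_j$, where $j\in[p]$ and $s\in\{-1,1\}$ are fixed and $a\in\{2,4\}$ is random and independent of $y$. A quantum algorithm that returns an $\varepsilon$-optimal classifier with probability at least $1-1/p$ on each of them makes*
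$$\Omega\big(\sqrt p+\sqrt\lambda\min\{m,1/\varepsilon\}\big)$$
*queries. A classical algorithm makes $\Omega(p)$ queries.*

*Proof.* For the first term, fix $a=2$. Then $L^*\le\lambda/2$, so an $\varepsilon$-optimal $\beta$ has $L(\beta)<1$. This forces $s\beta_j>0$.

Run a $T$-query algorithm with all features set to zero. Some feature $j$ receives total query weight at most $T/p$. By the hybrid argument [16], the final states for $(j,s=1)$ and $(j,s=-1)$ are both within $2T/\sqrt p$ of the final state of this run. The sign of $\beta_j$ distinguishes them, so $T=\Omega(\sqrt p)$. A classical algorithm reads feature $j$ with probability at most $T/p$, so it needs $T=\Omega(p)$.

If $\lambda m<64$ or $\varepsilon>\lambda/64$, the second term is at most $8\sqrt m=O(\sqrt p)$, and we are done. Otherwise fix $j=s=1$ and put
$$d=\lfloor4\varepsilon m\rfloor+1,\qquad c_-=\lfloor\lambda m/2\rfloor-d,\qquad c_+=\lceil\lambda m/2\rceil+d .$$
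Since $d\le5\lambda m/64$, we have $\lambda m/3\le c_-<c_+\le m/2$.

If $c$ samples have $a=2$, the objective along the first coordinate is
$$\frac cm[1-2\beta_1]_++\Big(1-\frac cm\Big)[1-4\beta_1]_++\lambda|\beta_1| .$$
Other coordinates only add to the penalty. On $[1/4,1/2]$ the slope is $\lambda-2c/m$. It is at least $2d/m>8\varepsilon$ for $c=c_-$, and less than $-8\varepsilon$ for $c=c_+$. By convexity, an $\varepsilon$-optimal classifier has $\beta_1<3/8$ in the first case and $\beta_1>3/8$ in the second.

Let $D_\pm$ have $\mathbb P(a=2)=c_\pm/m$. By Stirling's bounds, a training set from $D_\pm$ has $c=c_\pm$ with probability at least $1/\sqrt{2m}$. Conditioned on this event, the algorithm fails with probability at most $\sqrt{2m}/p\le1/3$.

Given any string of weight $c_\pm$, we reproduce this conditional distribution by permuting the string at random and drawing the labels. The algorithm therefore distinguishes the two weights. By [13], it needs $\Omega(m\sqrt\lambda/d)=\Omega(\sqrt\lambda\min\{m,1/\varepsilon\})$ queries. ∎

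For constant $\lambda$ and $\varepsilon=0$, this agrees with the $\Omega(m)$ bound of [1, Theorem 1]. The extension to constant error stated there cannot hold for fixed $\lambda$ and bounded features, by Theorem 3(b). The promise majority problem used in its proof has a constant gap and is solved by $O(1)$ samples.

Next we show that the hypotheses of [1] alone do not allow the dimension and precision costs to be added. The construction follows the idea of hiding a slightly biased column, which Chen and de Wolf used for the Lasso [17].

**Theorem 9.** *Let $\lambda=1/2$, and let $\varepsilon$ be a power of two with $\sqrt{(\ln p)/m}\le\varepsilon\le1/32$. Consider the distributions with features in $[-1,1]$ that satisfy the hypotheses of [1, Theorem 3]. Finding an $\varepsilon$-optimal classifier with probability $9/10$ on all of them takes $\Omega(\sqrt p/\varepsilon)$ quantum queries.*

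*Proof.* Take $p-p'$ binary strings of length $\ell=1/\varepsilon$. All have weight $\ell/2-8$, except possibly one *heavy* string of weight $\ell/2+8$. Testing one string takes $\Omega(\ell)$ queries [13]. Quantum query complexity is multiplicative, up to constants, under composition of partial Boolean functions [18, 19]. Deciding whether a heavy string exists therefore takes $\Omega(\ell\sqrt p)$ queries.

To generate a sample, draw $y$ uniformly. Set $x^j$ to $y$ times the bit at an independent uniform position of string $j$. Set the remaining $p'$ features to $y/4$, which gives $v=\sqrt{p'}/4>1$ along their normalized sum. Each data query costs $O(1)$ string queries.

Let $\bar a_j$ be the empirical mean of $yx^j$. By Hoeffding's inequality, with probability at least $1-2p^{-7}$, every $\bar a_j$ is within $2\varepsilon$ of its expectation. Inequality (1) with $\alpha_i=1/m$ gives
$$L(\beta)\ge1+\Big(\frac12-\max_j\bar a_j\Big)\|\beta\|_1 .$$

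With no heavy string, $L(\beta)\ge1+6\varepsilon\|\beta\|_1$. An $\varepsilon$-optimal $\beta$ then has $\|\beta\|_1\le1/6$.

If string $j$ is heavy, then $L(e_j)=3/2-\bar a_j\le1-6\varepsilon$, while $L(\beta)\ge1-10\varepsilon\|\beta\|_1$ for all $\beta$. An $\varepsilon$-optimal $\beta$ then has $\|\beta\|_1\ge1/2$. The norm of the output thus decides the problem. ∎

## 5 Optimal Speedup for Subgaussian Problems

### 5.1 Subgaussian Classification Problems

In the instances of Theorem 9, almost all features move together, so the feature vector has projections of size $\Theta(\sqrt p)$. The usual notion of a subgaussian vector excludes this.

**Definition 10.** *For $\sigma,R_0\ge1$, a distribution $D$ is a $(\sigma,R_0)$-subgaussian classification problem if*

1. *some $\beta^\circ$ with $\|\beta^\circ\|_1\le R_0$ satisfies $\mathbb P(y\beta^{\circ T}x<1)\le p^{-3}$;*
2. *$\mathbb E\exp\big((u^Tx)^2/\sigma^2\big)\le2$ for every unit vector $u$.*

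*It is $\tau$-smooth if $x=x'+\tau\xi$, where $\xi$ is a standard normal vector independent of $(x',y)$.*

The hypotheses of [1] imply condition 1 with $R_0=\sqrt{p'}$. Indeed, $\|\beta^\star\|_1\le\sqrt{p'}$, and $\mathbb P(v<1)\le e^{-(\mu-1)^2/2}\le p^{-3}$ for large $p$. We need neither truncation nor sparsity of $\beta^\circ$.

Condition 2 does not require independent features. Normal classes satisfy it with polylogarithmic $\sigma$ if their means and covariance matrices have polylogarithmic Euclidean and spectral norms. They are $\tau$-smooth if all covariance eigenvalues are at least $\tau^2$.

We assume that features are rounded to multiples of $2^{-b}$, with $\log_2p\le b\le\mathrm{polylog}(p)$, and that $\lambda$ is such a multiple. The objective $L$, and hence exactness, refers to the stored data.

**Theorem 11.** *For $p\to\infty$, draw $m=O(p)$ samples from a $(\sigma,R_0)$-subgaussian problem, where $\sigma,R_0\le\mathrm{polylog}(p)$ are known. Let $\lambda\in(0,1]$ and $\varepsilon\in[0,1)$. There is $k_1=\mathrm{polylog}(p)$ such that the following holds. Suppose that either*

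- *(A) $\max\{\lambda,\varepsilon\}\ge k_1/m$, or*
- *(B) the problem is $\tau$-smooth, for a known $\tau\ge1/\mathrm{polylog}(p)$.*

*Then, with probability at least $1-1/p$, a quantum algorithm returns an $\varepsilon$-optimal classifier in time*
$$\tilde O\big(\sqrt p+\sqrt\lambda\,\min\{m,1/\varepsilon\}\big).$$
*Its workspace and its number of non-zero output weights are $\mathrm{polylog}(p)$.*

*Proof.* Let $B$ be the least power of two above $\sigma\sqrt{\ln(2mp^4)}$. By condition 2 and a union bound, all features lie in $[-B,B]$ with probability at least $1-p^{-3}$.

By condition 1, with probability at least $1-mp^{-3}$, all unrounded samples have margin at least $1$ under $\beta^\circ$. Rounding changes these margins by at most $R_0/p\le1/2$. So $2\beta^\circ$ has zero hinge loss, and $L^*\le2\lambda R_0$.

Divide the features and $\lambda$ by $B$. This multiplies classifiers by $B$ and preserves objective values. The rescaled problem satisfies the assumptions of Section 3 with $R=\lceil2BR_0\rceil$. It still satisfies condition 2, and in case (B) it is $(\tau/B)$-smooth.

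Lemma 14 in Section 5.3 now shows that, with probability $1-O(p^{-3})$, the training set is $(\eta,N)$-uncrowded with $N,1/\eta\le\mathrm{polylog}(p)$. This holds in case (B), and also whenever $\lambda\ge Bk_0/m$, where $k_0=\mathrm{polylog}(p)$ is defined in that section. In both situations, Theorem 3(a) with $\delta=p^{-2}$ gives the result, since $\sqrt m=O(\sqrt p)$.

Take $k_1=CR_0Bk_0$ for a sufficiently large constant $C$. The remaining case is $\lambda<Bk_0/m$ and $\varepsilon\ge k_1/m$. Round $Bk_0/m$ up to a multiple $\lambda'$ of $2^{-b}$, and solve the problem with constant $\lambda'$ to error $\varepsilon/2$. This takes time $\tilde O(\sqrt p+m\sqrt{\lambda'})=\tilde O(\sqrt p)$. The output has objective at most $2\lambda'R_0+\varepsilon/2\le\varepsilon$ under $\lambda'$, and no more than that under $\lambda$. ∎

The same rescaling, followed by Theorem 3(b), proves the bound of [1, Theorem 3] for every $\lambda$ when the features are polylogarithmically bounded. This also fills a gap in that theorem's proof. The bound on the primal LP norm in [1, Lemma 7] omits a factor $m$ on the term containing $\lambda$. For example, when $c=c_-$ in the proof of Theorem 8, the optimal slack variables sum to $\Theta(\lambda m)$.

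### 5.2 Optimality and Speedup Compared to Classical Training

The distributions in Theorem 8 are $(5,1)$-subgaussian problems. Hence, under (A) and for $\lambda,\varepsilon\le1/4$, Theorem 11 is optimal up to polylogarithmic factors at its stated success probability. Those distributions are not smooth, and we do not claim optimality within the smooth subclass.

Replacing search, counting and Gibbs sampling by linear scans turns our method into a classical algorithm with time $\tilde O(m+p)=\tilde O(p)$. This matches the classical bound in Theorem 8. The quantum speedup is therefore quadratic whenever $\sqrt\lambda\min\{m,1/\varepsilon\}=\tilde O(\sqrt p)$. For exact training with $m=\Theta(p)$, it shrinks as $\lambda$ grows beyond $1/m$, and at constant $\lambda$ it is at most polylogarithmic.

### 5.3 Analysis of Near Ties in Subgaussian Problems

We work in the rescaled units from the proof of Theorem 11. Let $\bar A$ be the matrix $A$ before rounding, so the two differ entrywise by at most $1/p$. Define
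$$k_0=80\sigma^2R^2\ln(2p),\qquad N_1=\lfloor16\sigma^2R^2\ln(2m)\rfloor+1 .$$

We first consider weights spread over many samples. For these, few features can have a large correlation at all. The argument is analogous to bounding the Lasso support through the largest eigenvalue of the design [20].

**Lemma 12.** *With probability at least $1-p^{-3}$, every $q\in\Delta_{[m]}$ with $\|q\|_2^2\le1/k_0$ has fewer than $N_1$ columns with $q^T\bar A_j\ge1/(2R)$.*

*Proof.* A feature contributes at most one such column, so we may assume $N_1\le p$. Let $U$ be the set of vectors in $\mathbb R^p$ with exactly $N_1$ non-zero entries, each equal to $\pm1/\sqrt{N_1}$. Then $|U|\le(2p)^{N_1}$.

Put $t=\sigma\sqrt{\ln(2m)}$. For $u\in U$, let $Y_i=[\,|u^Tx_i|-t\,]_+$. When $Y_i>0$ we have $Y_i^2\le(u^Tx_i)^2-t^2$. Therefore
$$\mathbb E\,e^{Y_i^2/\sigma^2}\le1+2e^{-t^2/\sigma^2}=1+\frac1m .$$
By independence, $\mathbb E\exp(\|Y\|_2^2/\sigma^2)\le e$. Markov's inequality and a union bound show that, with probability at least $1-p^{-3}$, every $u\in U$ satisfies
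$$\|Y\|_2^2\le\sigma^2\big(1+N_1\ln(2p)+3\ln p\big)\le5\sigma^2N_1\ln(2p).$$

Suppose some $q$ had $N_1$ columns as in the statement. Choose $u\in U$ on the corresponding features, with the corresponding signs. Then
$$\frac{\sqrt{N_1}}{2R}\le\sum_iq_iy_iu^Tx_i\le t+\|q\|_2\|Y\|_2<\frac{\sqrt{N_1}}{4R}+\frac{\sqrt{N_1}}{4R},$$
a contradiction. ∎

Weights concentrated on a few samples can correlate with many features. For such weights, however, the Gaussian noise does not average out, and it separates the largest correlations from one another. This use of noise follows smoothed analysis [21].

**Lemma 13.** *Let $G_1,\dots,G_p$ be independent normal variables with arbitrary means and a common standard deviation $s$. Let $0<\omega\le s/(\sqrt{2\ln p}+2)$ and $N\ge33$. Then*
$$\mathbb P\Big(\#\{j:G_j\ge\max_lG_l-\omega\}>N\Big)\le2e^{-N/20}.$$

*Proof.* We may assume $N<p$. Choose $t$ with $\sum_j\mathbb P(G_j>t)=N/20$. By independence, $\mathbb P(\max_jG_j\le t)\le e^{-N/20}$.

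Put $v_0=\sqrt{2\ln p}$. If $(t-\omega-\mathbb EG_j)/s\ge v_0$, then $\mathbb P(G_j>t-\omega)\le1/p$. For the other indices, we use the standard bound $\max\{v,0\}+1$ on the ratio of the standard normal density to its upper tail at $v$. Integrating it over an interval of length $\omega/s\le1$ that starts below $v_0$ gives
$$\mathbb P(G_j>t-\omega)\le e^{(v_0+2)\omega/s}\,\mathbb P(G_j>t)\le e\,\mathbb P(G_j>t).$$

The expected number of variables above $t-\omega$ is therefore at most $eN/20+1\le N/6$. By the Chernoff bound, this number reaches $N$ with probability at most $2^{-N}$. When the maximum exceeds $t$, every index counted in the statement has $G_j>t-\omega$. Adding the two failure probabilities completes the proof. ∎

The weights used by the algorithm depend on the data, so we need a bound for all of them at once. Maurey's sampling argument reduces this to finitely many.

**Lemma 14.** *Suppose that $\lambda m\ge k_0$, or that the problem is $\tau$-smooth with $\tau\ge1/\mathrm{polylog}(p)$. With probability $1-O(p^{-3})$, the training set is $(\eta,N)$-uncrowded, for explicit $\eta\le1/R$ and $N$ with $N,1/\eta\le\mathrm{polylog}(p)$.*

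*Proof.* Suppose first that $\lambda m\ge k_0$. Take $\eta=1/(6R)$ and $N=N_1$. Every $q\in Q_\lambda$ has $\|q\|_2^2\le\max_iq_i\le1/k_0$. A column counted in Definition 2 has $q^T\bar A_j\ge1/R-\eta-1/p\ge1/(2R)$. Lemma 12 gives the claim.

In the smooth case, set
$$\eta=\min\Big\{\frac1{6R},\frac{\tau}{5\sqrt{k_0}\,(\sqrt{2\ln p}+2)}\Big\},\qquad K=\lceil2\eta^{-2}\ln(4p)\rceil,\qquad N_2=\lceil20(K\ln m+4\ln p)\rceil .$$
For large $p$ we have $1/p\le\eta$. Let $\mathcal E$ be the set of empirical distributions of $K$ row indices. It has at most $m^K$ elements and does not depend on the data.

Fix $\tilde q\in\mathcal E$ with $\|\tilde q\|_2^2>1/k_0$. Conditioned on all $(x_i',y_i)$, the $p$ sums $\sum_i\tilde q_iy_ix_i^j$ are independent normal variables. Their common standard deviation is $\tau\|\tilde q\|_2>\tau/\sqrt{k_0}$. Apply Lemma 13 with $\omega=5\eta$ to these sums and to their negatives. Except with probability $4m^Ke^{-N_2/20}\le4p^{-4}$, every such $\tilde q$ has at most $2N_2$ columns with
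$$\tilde q^T\bar A_j\ge\max_l\tilde q^T\bar A_l-5\eta . \tag{4}$$

Assume this event, the event of Lemma 12, and $A\in[-1,1]^{m\times n}$. Let $q\in\Delta_{[m]}$ be arbitrary. If $K$ rows are drawn from $q$, Hoeffding's inequality shows that all column averages are within $\eta$ of their means with probability at least $1/2$. Allowing for rounding, some $\tilde q\in\mathcal E$ therefore satisfies
$$|q^TA_j-\tilde q^T\bar A_j|\le2\eta\qquad\text{for all }j.$$

Each column counted for $q$ in Definition 2 then satisfies both (4) and $\tilde q^T\bar A_j\ge1/R-3\eta\ge1/(2R)$. If $\|\tilde q\|_2^2\le1/k_0$, there are fewer than $N_1$ such columns by Lemma 12. Otherwise there are at most $2N_2$. We may take $N=\max\{N_1,2N_2\}$. ∎

This completes the proof of Theorem 11.

## 6 Related Work

The closest work is that of Saeedi and Arodz [1], whose problem, input oracle and separation assumption we adopt. Game solvers [3, 5, 6, 7] apply to arbitrary bounded matrices, but their bounds multiply a power of the dimension by a power of the inverse error. The same is true of the $\tilde O(\sqrt p/\varepsilon^2)$ Lasso algorithm of Chen and de Wolf [17]. By Theorem 9, no better worst-case solver for Sparse SVM could imply Theorem 11.

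Quantum LP solvers with logarithmic or no dependence on the error are known when one dimension is small. For $n$ constraints and $d$ variables, Apers and Gribling [22] obtain time $\sqrt n\,\mathrm{poly}(d,\log n,\log(1/\varepsilon))$, and they discuss combining cutting planes with Grover search. Objois and Vladu [23] give a quantum version of Clarkson's algorithm with $\tilde O(\sqrt n\,d^3)$ row queries. For $m=\Theta(p)$, both dimensions of the Sparse SVM program are large, and neither bound is sublinear.

On the classical side, column and constraint generation for Sparse SVM was studied by Dedieu, Mazumder and Wang [24], and column generation for the soft-margin game appears in [9]. The progress argument in Lemma 7, that the violated constraints include a member of an optimal basis, is Clarkson's [8]. He controls the number of violated constraints through the dimension of the LP. We control it through Definition 2 and Lemma 6, which also let us find those constraints from coarse estimates. Maiti, Boczar, Jamieson and Ratliff [25] find exact equilibria of games with small support, using a number of classical queries that is nearly linear in the number of strategies.

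Capped sample weights have been combined with amplitude estimation in quantum boosting by Abbas, Chen, Nguyen and de Wolf [26], also without writable quantum-accessible memory. Their guarantee concerns classification error given a weak learner, whereas ours concerns the minimizer of the regularized hinge loss.
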